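# Optimal Prefix Bounds for Learning Falling Rule Lists

Claude

*Autonomous unpublished manuscript*

## Abstract

A falling rule list is an ordered list of **if-then** rules whose estimated probabilities of the positive outcome never increase from one rule to the next. The search for such a list is pruned by a prefix bound, that is, a lower bound on the objective of every list that starts with given rules. We strengthen both prefix bounds of Chen and Rudin (2018). For falling rule lists, we give a polynomial-time bound that is never smaller than theirs. Under a condition that always holds at the root of the search, it is the largest bound deducible from the fractions of positive and negative examples that satisfy each antecedent. For softly falling rule lists with cost $C$ per rule and a fixed monotonicity penalty, we reduce the worst-case ratio between the optimum and the bound from $\Theta(1/C)$ to $O(C^{-2/3})$. Under a standard complexity assumption, no polynomial-time bound has a worst-case ratio of smaller order than ours in either setting.

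## 1 INTRODUCTION

A hospital that ranks its patients with a short list of rules would like to know that no better list was overlooked. There are too many lists to inspect, so this assurance has to come from lower bounds that exclude many lists at once. We study such bounds for falling rule lists (Wang and Rudin, 2015), which place the cases of highest risk first.

**Table 1: A Falling Rule List for a Toy Dataset with 400 Examples and Three Antecedents**

| | antecedent | prob. | captured + | captured − | satisfying + | satisfying − |
|---|---|---|---|---|---|---|
| IF | $A_1$ | 2/3 | 20 | 10 | 20 | 10 |
| ELSE IF | $A_2$ | 2/3 | 40 | 20 | 40 | 30 |
| ELSE IF | $A_3$ | 2/3 | 80 | 40 | 80 | 70 |
| ELSE | | 0 | 0 | 190 | | |

With a cost of $0.01$ per rule, the list in Table 1 has objective $70/400+0.03=0.205$. At the start of the search, the bound of Chen and Rudin (2018) is only $0.01$, because it allows one hypothetical rule to capture all the positive examples and nothing else. Our bound reads the class sizes and the last two columns and returns $0.205$, which proves the list optimal. It rests on two competing facts. The negative examples that satisfy an antecedent must all be captured by the time that antecedent is used, and the falling constraint limits how many of them the earlier rules can absorb.

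In this paper, we determine exactly what these facts imply (Theorem 4.5) and extract a closed form (Corollary 4.6). We then give a bound for softly falling rule lists with an improved worst-case guarantee (Theorem 5.3), and a matching hardness result (Theorem 6.2).

Our work draws on several areas. Lower bounds drive the exact optimization of ordinary rule lists (Angelino et al., 2018) and of rule sets (Dash et al., 2018), but those bounds make no use of monotonicity. In Section 5, the device of discarding antecedents with many negative examples and covering greedily with the rest comes from red-blue set cover (Peleg, 2007; see also Miettinen, 2008). The coverage estimate there is that of Nemhauser et al. (1978). Creating a gap in a parameterized covering problem with an error-correcting code is also a known technique (Karthik et al., 2019; Karthik and Livni-Navon, 2021), as are the water-filling and knapsack arguments that we use.

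The closest work is Chen and Rudin (2018), whose programs we adopt unchanged. Babbar et al. (2026) recently extended the model to falling trees, with a different objective. They solve subproblems by depth-limited search and discard a split when a child's positive proportion exceeds that of the preceding leaf. We know of no earlier optimality theorem for prefix bounds of falling or softly falling rule lists.

## 2 PROBLEM FORMULATION

We begin with the notions of a rule list, a prefix and a prefix bound. The training data $D$ consist of $n$ examples, each positive or negative. The *mass* of a set of examples is its size divided by $n$. We are given Boolean antecedents $A_1,\dots,A_m$ through their values on $D$, a rational weight $w>0$ for the positive class, and a rational cost $C>0$ per rule. Put $\tau=1/(1+w)$.

**Definition 2.1.** A *rule list* $d$ is a sequence of $|d|$ rules, each with an antecedent among $A_1,\dots,A_m$, followed by an else clause. Rules and the else clause are called *clauses*. An example is *captured* by the first clause that it satisfies. Each rule must capture some example, and an else clause that captures none is disregarded.

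A clause that captures positive mass $u$ and negative mass $v$ has *rate* $u/(u+v)$. It predicts positive if its rate exceeds $\tau$, so its weighted *risk* is $\min(wu,v)$. The objective $L(d)$ is the total risk plus $C|d|$. The list is *falling* if its rates are nonincreasing.

**Program 2.2 (Learning falling rule lists).** Minimize $L(d)$ over all falling rule lists $d$.

**Definition 2.3.** A *prefix* $e$ is a possibly empty sequence of rules, and $L(e)$ is their total risk plus $C|e|$. A *completion* of $e$ is a rule list that starts with $e$, and $\bar e$ is the completion with no further rule. The prefix is *feasible* if it has a falling completion, or equivalently if $\bar e$ is falling (Chen and Rudin, 2018, Proposition 4.2).

A *prefix bound* is a lower bound on the objective of all completions allowed by the program. For fixed parameters, its *gap* is the least $\kappa\ge1$ such that the best allowed completion has objective at most $\kappa$ times the bound, for all data, antecedents and prefixes that have such a completion.

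Given $e$, let $P$ and $N$ be the positive and negative masses of the *remaining* examples, those not captured by $e$. We assume $P>0$, since otherwise $\bar e$ adds no cost and is optimal. Let $\alpha$ be the smallest rate in $e$, with $\alpha=1$ if $e$ is empty, and let $\rho=1/\alpha-1$. The result that we improve is the following.

**Theorem 2.4 (Chen and Rudin, 2018, Theorem 4.6).** *Every falling completion $d$ of a feasible prefix $e$ satisfies*
$$L(d)\ \ge\ L^*(e)=L(e)+\min(\rho P+C,\ wP,\ N).$$

## 3 ALGORITHM

We now outline how our bounds enter a search. Algorithm FRL of Chen and Rudin (2018) grows a prefix $e$ one rule at a time. To choose the next rule, it counts the remaining positive and negative examples that satisfy each antecedent. From these same counts we compute a number $\Phi(e)$ that replaces $\rho P+C$ in Theorem 2.4.

The search abandons $e$ when the resulting bound reaches the best objective found so far. It closes $e$ with the else clause when $\Phi(e)\ge\min(wP,N)$. Each test succeeds whenever the corresponding test based on $L^*$ does.

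The dynamic program for $\Phi(e)$ is given in the supplementary material. Its running time is a polynomial of high degree, so the closed form in Corollary 4.6 is the natural test to try first.

## 4 PREFIX BOUND

This section derives the bound for a feasible prefix $e$ and shows in what sense it cannot be improved. We first specify the information that it uses.

**Definition 4.1.** Let $p_l$ and $q_l$ be the masses of the remaining positive and negative examples that satisfy $A_l$. The *profile* of $e$ is the tuple $(w,C,\rho,P,N,(p_l,q_l)_{l\le m})$. The *capacity* of $A_l$ is $c_l=\min(p_l,q_l/\rho)$, with $c_l=p_l$ if $\rho=0$.

The profile restricts completions as follows.

**Proposition 4.2.** *Let $d$ be a falling completion of $e$ with $L(d)<L(e)+\min(wP,N)$. Then the clauses after $e$ that predict positive are the first $k$ rules after $e$, for some $1\le k\le m$. Renumber their antecedents as $A_1,\dots,A_k$. Let $u_j,v_j$ be the positive and negative masses that they capture, with partial sums $U_j,V_j$. Then $U_k\le P$,*
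$$0<u_j\le c_j,\qquad v_j\le q_j\le V_j,\qquad \rho\le \frac{v_1}{u_1}\le\dots\le\frac{v_k}{u_k}<w,\tag{1}$$
*and*
$$L(d)-L(e)\ \ge\ w(P-U_k)+V_k+kC.\tag{2}$$

Conditions (1) involve an ordering of the antecedents and $k$ different rates. We next replace these by a set and a single number.

**Definition 4.3.** Given a *level* $\sigma\in[\rho,w]$, define the *price* and the *debt* of an index $l$ with $c_l>0$ by
$$t_l=\min(q_l/c_l,\ \sigma),\qquad b_l=q_l-t_lc_l.$$
Let $S$ be a nonempty set of such indices, listed as $l_1,\dots,l_k$ in increasing lexicographic order of $(t_l,b_l,l)$. We call this the *sorted order*. The pair $(\sigma,S)$ is a *plan* if
$$b_{l_j}\le\sum_{i<j}t_{l_i}c_{l_i}\qquad\text{for all } j.\tag{3}$$
With $x_j=\min(c_{l_j},\,P-\sum_{i<j}x_i)$, the *cost* of the plan is
$$w\Big(P-\sum_jx_j\Big)+\max\Big(\sum_jt_{l_j}x_j,\ \max_{l\in S}q_l\Big)+kC.\tag{4}$$
Let $\Phi(e)$ be the least cost of a plan, or $\infty$ if there is no plan. Section 8 shows that the least cost is attained.

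The price is the negative mass that a rule captures per unit of positive mass. The debt is the negative mass that earlier rules must have removed to make this price possible.

**Lemma 4.4.** *For every $d$ as in Proposition 4.2, some plan has cost at most $L(d)-L(e)$.*

Conversely, a cheapest plan that improves on $\bar e$ can be realized by a falling rule list on suitable data. This gives our main theorem.

**Theorem 4.5.** *For a feasible prefix $e$, let*
$$L^\dagger(e)=L(e)+\min(\Phi(e),\ wP,\ N).$$

1. *Every falling completion $d$ of $e$ satisfies $L(d)\ge L^\dagger(e)\ge L^*(e)$.*
2. *$L^\dagger(e)$ is computable in polynomial time.*
3. *There is an instance on which $e$ is feasible, has the same value $L(e)$, has the same profile except that each $p_l$ is replaced by $c_l$, and has a falling completion of objective exactly $L^\dagger(e)$.*
4. *Let $f$ be any function of the profile such that $L(e)+f$ is a prefix bound on all instances. Then $L(e)+f\le L^\dagger(e)$ whenever no antecedent has rate above $\alpha$ on the remaining examples, and in particular at the empty prefix. If $f$ is nonincreasing in each $p_l$, this inequality holds at every feasible prefix.*

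Part 4 places no limit on the time needed to compute $f$. A weaker bound, which still improves Theorem 2.4, needs only the gain of the best single antecedent.

**Corollary 4.6.** *Let $g=\max_l(wc_l-q_l)$. If $g>0$, let $\theta_k$ be the positive solution of $\theta^{-1}+\dots+\theta^{-k}=wP/g$. Otherwise let $\theta_k=0$. Then $L^*(e)\le L^\circ(e)\le L^\dagger(e)$, where*
$$L^\circ(e)=L(e)+\min\Big(\min_{1\le k\le m}\big[\max(\rho,\,w(1-\theta_k))\,P+kC\big],\ wP,\ N\Big).$$

In Table 1 we have $wP/g=14$ and $\theta_3=1/2$, and this closed form already gives $0.205$. All proofs are deferred to the supplementary material.

## 5 SOFTLY FALLING RULE LISTS

Chen and Rudin (2018) also study a program in which rates may rise at a price $C_1>0$. Write $\alpha_j$ for the rate of the $j$-th clause, and let
$$\tilde L(d)=L(d)+C_1\sum_j\Big(\alpha_j-\min_{i<j}\alpha_i\Big)_+,$$
where an empty minimum equals $1$. Define $\tilde L(e)$ in the same way, summing over the rules of $e$.

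**Program 5.1 (Learning with the softly falling objective).** Minimize $\tilde L(d)$ over all rule lists $d$.

Put $\tilde\alpha=P/(P+N)$ and $\pi=C_1(\tilde\alpha-\alpha)_+$. Closing $e$ with the else clause costs $\Delta_0=\min(wP,N)+\pi$. Theorem 5.2 of Chen and Rudin (2018) states that $\tilde L^*(e)=\tilde L(e)+\min(\Delta_0,\Gamma)$ is a prefix bound, where
$$\Gamma=\min\Big(\rho P+C+\pi+wP\,\mathbf 1[\tilde\alpha\ge\alpha],\ \inf_{\max(\alpha,\tilde\alpha,\tau)<\beta\le1}\big[(1/\beta-1)P+C+C_1(\beta-\alpha)\big]\Big).$$

A toy example shows how loose this can be. Take $w=1$, balanced classes, and one antecedent that holds exactly on the negative examples. The optimum is $\min(1/2,\,C+C_1)$, whereas $\tilde L^*\le C$ at the empty prefix. Every bound that is valid for ordinary rule lists is also at most $C$. So for fixed $C_1$, even the maximum of all these bounds has gap $\Omega(1/C)$.

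To do better, we account for how much positive mass a few accurate antecedents can cover.

**Definition 5.2.** For $\lambda\in\{0,q_1,\dots,q_m\}$, call $A_l$ *eligible* if $q_l\le\lambda$. The *greedy sequence* repeatedly takes an eligible antecedent that covers the most remaining positive mass not yet covered, until none adds any. Let $\gamma_1\ge\gamma_2\ge\cdots$ be the added masses, padded with zeros. Define
$$F_\lambda(k)=\min_{0\le i\le m}(\gamma_1+\dots+\gamma_i+k\gamma_{i+1}),$$
$$H(z)=\min_{\tau\le\beta\le1}\big[(1/\beta-1)z+C_1(\beta-\tau)\big],$$
$$W=\min_{\lambda}\ \min_{0\le k\le m}\big[kC+\lambda+H(P-F_\lambda(k))\big].$$

Taking $i=m$ shows that $F_\lambda(k)\le P$. The minimum defining $H(z)$ is attained at the point of $[\tau,1]$ nearest to $\sqrt{z/C_1}$. Our guarantee is expressed through
$$R=\min\big(C^{-1},\ C_1^{1/3}C^{-2/3}\big).$$

**Theorem 5.3.** *For any prefix $e$, let*
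$$\tilde L^\dagger(e)=\tilde L(e)+\min\big(\Delta_0,\ \max(\Gamma,W)\big).$$
*Every completion $d$ of $e$ satisfies $\tilde L(d)\ge\tilde L^\dagger(e)\ge\tilde L^*(e)$. If $w\ge1$, $C\le1$ and $C_1\ge\sqrt C$, then there is a completion $\hat d$ with*
$$\tilde L(\hat d)-\tilde L(e)\ \le\ (3w+6)\,R\,\big(\tilde L^\dagger(e)-\tilde L(e)\big).$$
*In particular, $\tilde L^\dagger$ has gap at most $(3w+6)R$. The list $\hat d$, and the bound to any given precision, are computable in polynomial time.*

For fixed $w\ge1$ and $C_1$, the gap is thus $O(C^{-2/3})$. The conditions on the parameters hold in every experiment reported by Chen and Rudin (2018).

## 6 COMPARISONS AND LIMITS

We first compare $L^\dagger$ with the earlier bounds. Let $L^{\rm free}(e)$ be the least value of $L$ over all completions of $e$, falling or not. It is at least as large as every bound valid for ordinary rule lists, including the equivalent points bound of Angelino et al. (2018).

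**Proposition 6.1.** *For integers $k\ge2$ and $0\le r\le k^2$, there is an instance with $k+r$ antecedents, $w=1$ and $C=1/(16k^2)$ that has the following properties.*

1. *The optimum of Program 2.2 is $(4k^2+r)C$, and it equals $L^\dagger$ at the empty prefix.*
2. *There are $2^r$ feasible prefixes with distinct sets of antecedents, including the empty prefix, that have $\alpha=1$ and $\max(L^*,L^{\rm free})\le(5k+r)C$.*

Once an optimal list has been found, our bound ends this search at the root. With $r=k^2$, the earlier bounds leave exponentially many prefixes unpruned. Since $\alpha=1$, the rate test of Babbar et al. (2026) discards none of them.

We next ask whether any efficient bound could have a smaller gap. The *clique hypothesis* says that there is no constant $c$ such that, for every fixed $h$, one can decide in time $O(|G|^c)$ whether a graph $G$ has an $h$-clique. This is the nonuniform form of the conjecture $\mathrm{FPT}\ne\mathrm{W}[1]$ (Downey and Fellows, 1995). We regard Program 2.2 as the case $C_1=\infty$, for which $R=1/C$.

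**Theorem 6.2.** *Fix $w\ge1$ and a polynomial-time prefix bound for either program. Under the clique hypothesis, there is an $\eta>0$ such that its gap is at least $\eta R$ for all $C\le1$ and $C_1\ge\sqrt C$. Assuming only $\mathrm P\ne\mathrm{NP}$, its gap is not $O(R^{1-\varepsilon})$ as $C\to0$, for any fixed $C_1$ and $\varepsilon>0$.*

Under the clique hypothesis, Theorem 5.3 is therefore optimal up to a constant factor, jointly in $C$ and $C_1$. For Program 2.2, the gap of $L^*$ is at most $1/C$: either $\bar e$ attains $L^*(e)$, or $L^*(e)-L(e)\ge C$ while $L(\bar e)-L(e)\le1$. The order of that gap cannot be reduced, which is why Theorem 4.5 improves the bound instance by instance.

## 7 CONCLUSION

We have strengthened the prefix bounds for falling and softly falling rule lists. The first new bound is optimal among profile bounds in the sense of Theorem 4.5. The second has the best order of gap attainable in polynomial time under the clique hypothesis.

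These statements have limits. A bound that uses the overlaps between antecedents can exceed $L^\dagger$ on particular instances, so an implementation should take the maximum of $L^\dagger$ and the equivalent points bound. We have not determined the best gap for $C_1<\sqrt C$, and we have not measured running times on real data.

---

# Supplementary Material

## 8 Computing the Prefix Bound

This section gives the algorithm for $\Phi(e)$ and proves part 2 of Theorem 4.5. It relies on one observation.

**Observation 8.1.** The pair $(\sigma,S)$ is a plan if and only if $S$ has some ordering, written $1,\dots,k$, such that
$$q_j\le\sum_{i\le j}\min(q_i,\sigma c_i)\qquad\text{for all } j.\tag{5}$$

*Proof.* Since $\min(q_i,\sigma c_i)=t_ic_i$, condition (5) says that $b_j\le\sum_{i<j}t_ic_i$. A plan therefore satisfies (5) in the sorted order.

Conversely, suppose that (5) holds in some order. If $b_i<b_j$, then $b_j>0$, so $t_j=\sigma\ge t_i$ and $i$ precedes $j$ in the sorted order. Given $j$, let $j'$ be the first index with $b_{j'}\ge b_j$. Then $b_j\le b_{j'}\le\sum_{i<j'}t_ic_i$, and every $i<j'$ precedes $j$ in the sorted order. This proves (3). ∎

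**Step 1.** Restrict the level to polynomially many values.

The number $\rho$ is a ratio of two integers that are at most $n$. Hence all $c_l$ and $q_l$ are multiples of $1/Z$ for some integer $Z$ with $n\le Z\le n^2$.

Fix $S$. The right side of (5) is continuous and nondecreasing in $\sigma$. So the levels at which $S$ forms a plan, if there are any, make up an interval $[\sigma_S,w]$. In (4), we have $\sum_jx_j=\min(P,\sum_{l\in S}c_l)$, which does not depend on $\sigma$. The sum $\sum_jt_{l_j}x_j$ is the minimum of $\sum_{l\in S}t_lz_l$ over all $0\le z_l\le c_l$ with this total. The cost is thus nondecreasing in $\sigma$ and is least at $\sigma_S$. In particular, a finite $\Phi(e)$ is attained.

Suppose that $\sigma_S>\rho$, and take an ordering that satisfies (5) at $\sigma_S$. One of its inequalities fails at every smaller level. That inequality is tight at $\sigma_S$, and its right side has positive slope just to the left of $\sigma_S$. Consequently
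$$\sigma_S=\frac{q_j-\sum_{i\in I}q_i}{\sum_{i\in J}c_i}$$
for some $j$, $I$ and $J\ne\emptyset$. In all cases, then, $\sigma_S=a/a'$ for integers $0\le a\le Z$ and $1\le a'\le mZ$.

**Step 2.** Optimize over $S$ at each such level in $[\rho,w]$.

A cheapest plan has $x_k>0$, since otherwise deleting its last index would lower its cost. It follows that $x_j=c_{l_j}$ for $j<k$, and that these capacities sum to less than $P$.

We process all indices in the sorted order and maintain a table of states $(X,Y)=(\sum c_l,\sum t_lc_l)$. The sums range over a set of processed indices that satisfies (3) and has $X<P$. For each state we store the least size $s$ of such a set, starting from $(0,0)$ with $s=0$.

To process $l$, consider each previously stored state with $Y\ge b_l$. Put $x=\min(c_l,P-X)$ and record the value
$$w(P-X-x)+\max(Y+t_lx,\ q_l)+(s+1)C.$$
If $X+c_l<P$, also update the state $(X+c_l,\,Y+t_lc_l)$ with size $s+1$.

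By (5), each earlier member $i$ of the set has $q_i\le Y$. Every recorded value is therefore the cost of a plan, and the least value recorded over all levels is $\Phi(e)$. Finally, $X$ is a multiple of $1/Z$ in $[0,1]$, and $Y$ is a multiple of $1/(Za')$ in $[0,m]$. The table thus has polynomial size. ∎

## 9 Proofs of Proposition 4.2, Lemma 4.4, Theorem 4.5, and Corollary 4.6

**Proof of Proposition 4.2.** If all clauses after $e$ made the same prediction, their total risk would be $N$ or $wP$. So both predictions occur. Because $d$ is falling, the positive predictions come first, and they are made by rules. Their antecedents are distinct, since each rule captures something. These rules have total risk $V_k$, and the later clauses have total risk $w(P-U_k)$. This gives (2).

The rates of these rules are nonincreasing and lie in $(\tau,\alpha]$, which gives $u_j>0$ and the last chain in (1). Clearly $u_j\le p_j$ and $\rho u_j\le v_j\le q_j$, so $u_j\le c_j$. Each remaining negative example that satisfies $A_j$ is captured by one of the first $j$ rules after $e$, so $q_j\le V_j$. ∎

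**Proof of Lemma 4.4.** Let $S=\{1,\dots,k\}$, numbered as in Proposition 4.2. The proof has three steps.

**Step 1.** Choose the level.

The function $\sigma\mapsto\sum_j\min(q_j,\sigma u_j)$ is continuous. By (1), it is at most $V_k$ at $v_1/u_1$ and at least $V_k$ at $v_k/u_k$. Choose $\sigma$ between these two points with
$$\sum_j\min(q_j,\sigma u_j)=V_k.\tag{6}$$
Then $\sigma\in[\rho,w]$.

**Step 2.** Show that $(\sigma,S)$ is a plan.

The difference $\min(q_j,\sigma u_j)-v_j$ is nonnegative when $v_j/u_j\le\sigma$, and negative otherwise. The nonnegative differences come first by (1), and all the differences sum to zero by (6). Every partial sum is therefore nonnegative, and
$$q_j\le V_j\le\sum_{i\le j}\min(q_i,\sigma u_i)\le\sum_{i\le j}\min(q_i,\sigma c_i).$$
Observation 8.1 now applies.

**Step 3.** Bound the cost.

Index the numbers $x_j$ of Definition 4.3 by their antecedents. They fill the budget $P$ in order of increasing price, and every price is at most $w$. So $x$ maximizes both $\sum_jz_j$ and $\sum_j(w-t_j)z_j$ subject to $0\le z_j\le c_j$ and $\sum_jz_j\le P$. The vector $u$ satisfies these constraints, and $t_ju_j\le\min(q_j,\sigma u_j)$. Using (6), we obtain
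$$w\Big(P-\sum_jx_j\Big)+\sum_jt_jx_j\ \le\ w(P-U_k)+\sum_jt_ju_j\ \le\ w(P-U_k)+V_k.$$
We also have $w(P-\sum_jx_j)+\max_jq_j\le w(P-U_k)+V_k$. Thus (4) is at most the right side of (2). ∎

**Proof of Theorem 4.5.** *Part 1.* Lemma 4.4 gives $L(d)\ge L^\dagger(e)$. In any plan all prices lie in $[\rho,w]$, so its cost is at least $w(P-\sum x_j)+\rho\sum x_j+C\ge\rho P+C$. Hence $L^\dagger(e)\ge L^*(e)$.

*Part 2* was proved in Section 8.

*Part 3.* We replicate each example the same number of times, leave the examples captured by $e$ unchanged, and redefine the antecedents on the remaining examples. This is legitimate because the antecedents may be taken to be $m$ binary features.

Lay out the remaining positive examples along $[0,P)$ and the remaining negative examples along $[0,N)$, with length equal to mass. With enough replication, any finitely many intervals with rational endpoints correspond to sets of examples. Unless specified otherwise below, let $A_l$ hold on the positive interval $[0,c_l)$ and the negative interval $[0,q_l)$. The antecedents in $e$ have $c_l=q_l=0$, so $e$ still captures the same examples.

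**Case 1.** $\Phi(e)\ge\min(wP,N)$. Then $\bar e$ has objective $L^\dagger(e)$.

**Case 2.** $\Phi(e)<\min(wP,N)$. By Section 8, there is a cheapest plan with a rational level. Number its indices $1,\dots,k$ in the sorted order, and recall that $x_k>0$ and $x_j=c_j$ for $j<k$. Define
$$y_j=t_jc_j\quad(j<k),\qquad y_k=\max(t_kx_k,\ q_k-Y_{k-1}),$$
where $X_j$ and $Y_j$ denote the partial sums of $x$ and $y$. Then
$$x_j\le c_j\le X_j,\qquad y_j\le q_j\le Y_j\qquad\text{for all } j.\tag{7}$$
Here $q_j\le Y_j$ follows from (5) if $j<k$, and from the definition of $y_k$ if $j=k$. The inequality $c_k\le X_k$ holds because either $x_k=c_k$ or $X_k=P$. Formula (4) becomes
$$\Phi(e)=w(P-X_k)+Y_k+kC.\tag{8}$$

Replace $k$ by $k-1$ on the right side of (8). The result is the cost of a plan if $k\ge2$, and it is $wP$ if $k=1$. Either way it is at least $\Phi(e)$, so $y_k+C\le wx_k$. Since the prices are sorted,
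$$\rho\le y_1/x_1\le\dots\le y_k/x_k<w.\tag{9}$$

For $j\le k$, let $A_j$ hold on the positive interval $[X_j-c_j,X_j)$ and the negative interval $[Y_j-q_j,Y_j)$. These lie within the available ranges by (7) and because $Y_k\le\Phi(e)<N$. Append $A_1,\dots,A_k$ to $e$. By (7) and induction, $A_j$ captures exactly $[X_{j-1},X_j)$ and $[Y_{j-1},Y_j)$.

By (9), the new rules have nonincreasing rates in $(\tau,\alpha]$. By (8) and $\Phi(e)<N$, we have $N-Y_k>w(P-X_k)$, so the else clause has rate below $\tau$. The list is therefore falling, and its objective is $L(e)+\Phi(e)$.

*Part 4.* Apply the bound $L(e)+f$ to the instance of part 3. This shows that $f\le L^\dagger(e)-L(e)$ at the profile with $c_l$ in place of $p_l$. If no antecedent has rate above $\alpha$ on the remaining examples, then $c_l=p_l$ for all $l$, and this is the original profile. If $f$ is nonincreasing in each $p_l$, the conclusion follows from $c_l\le p_l$. ∎

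**Proof of Corollary 4.6.** The inequality $L^*\le L^\circ$ is immediate. We next show that $L^\circ$ is a prefix bound.

Take $d$ as in Proposition 4.2, and put $s=V_k/U_k\in[\rho,w)$ and $\theta=1-s/w$. The ratios $v_j/u_j$ are nondecreasing, so $V_j\le sU_j$. Hence $wu_j\le g+q_j\le g+sU_j$, which rearranges to
$$\theta\,wU_j\le g+wU_{j-1}.$$
The case $j=1$ gives $g>0$, and induction gives $wU_k\le g(\theta^{-1}+\dots+\theta^{-k})$. Therefore
$$wU_k-V_k=\theta wU_k\le\min\big(\theta wP,\ g(1+\theta^{-1}+\dots+\theta^{1-k})\big).$$
The first argument of the minimum increases with $\theta$, the second is nonincreasing, and they agree at $\theta_k$. So the minimum is at most $\theta_kwP$. It is also at most $\theta wP\le(w-\rho)P$. Substituting in (2) gives $L(d)\ge L^\circ(e)$.

Finally, $L^\circ(e)$ is unchanged when each $p_l$ is replaced by $c_l$. Applying it to the instance of Theorem 4.5, part 3, yields $L^\circ(e)\le L^\dagger(e)$. ∎

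## 10 Proof of Theorem 5.3

**Step 1.** Prove that the bound is valid.

Let $d$ be a completion and put $\Delta=\tilde L(d)-\tilde L(e)$. The bound of Chen and Rudin gives $\Delta\ge\min(\Delta_0,\Gamma)$, so it suffices to show that $\Delta\ge\min(\Delta_0,W)$.

Suppose first that all clauses after $e$ predict positive. Their total risk is $N$. One of them has rate at least $\tilde\alpha$ and pays a penalty of at least $\pi$. Thus $\Delta\ge\Delta_0$.

Otherwise, let $k\ge0$ rules lie between $e$ and the first later clause that predicts negative. Let $\lambda$ be the largest $q_l$ among these rules, or $0$ if $k=0$. They contribute at least $kC+\lambda$ to $\Delta$. For each $i$, every eligible antecedent covers positive mass at most $\gamma_{i+1}$ outside the first $i$ greedy antecedents. So these rules capture positive mass at most $F_\lambda(k)$.

Let $\beta$ be the maximum of $\tau$ and the rates of the clauses that follow these $k$ rules. Each such clause has risk $\min(wu,v)\ge(1/\beta-1)u$. If $\beta>\tau$, a clause of rate $\beta$ comes after one of rate at most $\tau$, and so pays at least $C_1(\beta-\tau)$. These clauses therefore contribute at least $H(P-F_\lambda(k))$, and $\Delta\ge W$.

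**Step 2.** Define $\hat d$ and dispose of the easy cases.

Let $\hat d$ be the best of the completions obtained by appending to $e$ an initial segment, possibly empty, of one of the greedy sequences. There are at most $(m+1)^2$ candidates, so $\hat d$ and $W$ are computable in polynomial time.

Put $B=\tilde L^\dagger(e)-\tilde L(e)$. If $B=\Delta_0$, the candidate $\bar e$ proves the claim. Assume instead that $B=\max(\Gamma,W)$. Using $1/\beta-1\ge1-\beta$ and $\rho\ge1-\alpha$ in the definition of $\Gamma$, we get
$$B\ge C,\qquad B\ge\pi,\qquad B\ge(1-\alpha)\min(P,C_1).\tag{10}$$

If $B\ge1/(2R)$, then $\Delta_0\le1+\pi\le(2R+1)B$, and $\bar e$ again suffices because $R\ge1$. So assume that $B<1/(2R)$. Since $B\ge C$, this forces $R<1/C$, that is, $C_1<1/C$. Put $\mu=(CC_1)^{1/3}$. Whenever $\sqrt C\le C_1\le1/C$, we have $\sqrt C\le\mu\le1$, and hence
$$R=\frac{\mu}{C}=\frac{C_1}{\mu^2},\qquad \frac{\max(1,C_1)}{\mu}\le R,\qquad \frac1R\le\sqrt C\le C_1.\tag{11}$$

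Let $(\lambda,k)$ attain $W$, and put $z=P-F_\lambda(k)$. Each of $kC$, $\lambda$ and $H(z)$ is at most $B$. Since $w\ge1$, we have $H(z)\ge(1-\tau)\min(z,C_1)\ge\frac12\min(z,C_1)$. As $2B<1/R\le C_1$, it follows that $z\le2B$.

**Step 3.** Bound the risk and the size of one candidate.

In the greedy sequence for $\lambda$, let $i$ be the number of increments that are at least $\mu$. Append these $i$ antecedents to $e$. Then $i\le P/\mu$ and $\gamma_{i+1}<\mu$.

Each new rule has risk at most $\lambda$. The risks and rule costs of the new rules therefore total at most $i(\lambda+C)\le2B/\mu\le2RB$. By the definition of $F_\lambda$, the positive mass left to the else clause is at most
$$z+k\mu\le2B+RB\le3RB,$$
so the risk of that clause is at most $3wRB$.

**Step 4.** Bound the monotonicity penalty.

If $i=0$, the added penalty is $\pi\le B$. Otherwise there are at most $i+1\le2P/\mu$ new clauses. Each new rule has rate at least $1-\lambda/\mu$, so each new clause pays at most $C_1\max(1-\alpha,\lambda/\mu)$. Note that $C_1P\le\max(1,C_1)\min(P,C_1)$. By (10) and (11), the added penalty is at most
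$$\frac{2C_1P(1-\alpha)}{\mu}+\frac{2C_1\lambda}{\mu^2}\ \le\ \frac{2\max(1,C_1)B}{\mu}+2RB\ \le\ 4RB.$$

The contributions from Steps 3 and 4 sum to at most $(3w+6)RB$. ∎

## 11 Proofs of Proposition 6.1 and Theorem 6.2

**Proof of Proposition 6.1.** Let $n=16k^2$, so that each example has mass $C$. Take $k$ *large* antecedents, each true on its own $4k$ positive examples and on one common set of $4k$ negative examples. Take $r$ *small* antecedents, each true only on its own two positive examples. All other examples are negative and satisfy no antecedent. At the empty prefix, $P=(4k^2+2r)C<N$.

Small antecedents have price $0$. At a level $\sigma<1$, large antecedents have positive debt, so the first of them in the sorted order would violate (3). A large antecedent in a plan therefore has price $1$. Hence every plan costs at least
$$P-\sum_j(1-t_{l_j})x_j+|S|C\ \ge\ P-rC.$$
The list of all small antecedents is falling and has objective $P-rC=(4k^2+r)C$. This proves part 1.

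Any set of small antecedents gives a feasible prefix with $\alpha=1$ and $L^*\le(r+1)C$. Appending all the other antecedents gives a list with risk $4kC$ and $k+r$ rules. So $L^{\rm free}\le(5k+r)C$, which proves part 2. ∎

Theorem 6.2 rests on the following lemma.

**Lemma 11.1.** *Let $w\ge1$, $C\le1$ and $\sqrt C\le C_1\le\infty$. From a graph $G$ and an integer $h\ge2$, one can construct an instance with the following properties, in time polynomial in $|G|$, $h$, $1/C$ and the length of the parameters. If $G$ has an $h$-clique, some falling rule list has objective at most $3h^2/R$. If not, the optimum is at least $1/(16h^2)$.*

*Proof.* Replacing $C_1$ by $\min(C_1,1/C)$ preserves $R$ and the objectives of falling lists, and it cannot raise the optimum. So assume that $C_1\le1/C$, in which case (11) holds.

**Step 1.** Encode cliques as exact covers.

Identify the vertices with distinct vectors of $\mathbb F_2^a$, with $a\ge1$ as small as possible, and put $M=2^{a-1}$. Let $E$ consist of the *elements* $(i,j,\xi,\epsilon)$, where $i\ne j$ lie in $\{1,\dots,h\}$, $\xi\in\mathbb F_2^a$ and $\epsilon\in\mathbb F_2$. Then $|E|=4h(h-1)M$. We define at most $h^2$ *slots*, each with a family of *options*, which are subsets of $E$.

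- For each $i$ there is a slot with one option for each vertex $v$, namely $\{(i,j,\xi,\langle\xi,v\rangle): j\ne i,\ \xi\in\mathbb F_2^a\}$.
- For each $i<j$ there is a slot with one option for each ordered pair $(v,v')$ of adjacent vertices. This option consists of all $(i,j,\xi,1+\langle\xi,v\rangle)$ and all $(j,i,\xi,1+\langle\xi,v'\rangle)$.

Options of the two kinds have sizes $2(h-1)M$ and $4M$, and these sizes sum to $|E|$ over the slots. An $h$-clique gives one option per slot, and these options partition $E$.

If there is no $h$-clique, any choice of at most one option per slot misses at least $M$ elements. To see this, note that the $4M$ elements $(i,j,\cdot,\cdot)$ are met by only two slots, whose options each contain $2M$ of them. So an unused slot leaves at least $2M$ elements uncovered. If all slots are used, then for some $(i,j)$ the two slots name different vertices $v\ne v''$ for $i$. For each of the $M$ vectors $\xi$ with $\langle\xi,v+v''\rangle=1$, the two options contain the same element $(i,j,\xi,\cdot)$ and miss the other one.

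**Step 2.** Construct the instance.

Put $K=2\lceil1/\mu\rceil$ and $Q=4\lceil R\rceil$. By (11), $2/\mu\le K\le4/\mu\le4R\le Q\le8R$. The data consist of:

- $K$ negative examples for each element of $E$;
- $KQs$ positive examples for each slot whose options have size $s$;
- $K$ *blocks*, each with $QM$ positive and $M$ negative examples;
- $KQM$ further negative examples, which satisfy no antecedent.

Thus $n=(Q+1)K(|E|+M)+KQM\le8h^2KQM$.

Each option gives an antecedent that holds on the positive examples of its slot and on the examples of its elements. Each block gives an antecedent that holds on that block and on the examples of all elements of $E$.

**Step 3.** Suppose that $G$ has an $h$-clique.

List the options that partition $E$, followed by all the block antecedents. Every rule has rate $Q/(Q+1)$ and the else clause has rate $0$, so the list is falling. Its objective is at most
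$$\frac1Q+(h^2+K)C\ \le\ \frac{1/4+h^2+4}{R}\ \le\ \frac{3h^2}{R}.$$

**Step 4.** Suppose that $G$ has no $h$-clique, and let $d$ be any rule list.

**Case 1.** $d$ uses at most $K/2$ block antecedents. Its else clause captures at least $KQM/2$ examples of each class. Its risk is therefore at least $KQM/(2n)\ge1/(16h^2)$.

**Case 2.** $d$ uses at least $K/2+1$ block antecedents. Consider the first block rule. If some slot is used twice before it, the second use has rate $0$. Otherwise, by Step 1, the first block rule captures $QM$ positive examples and at least $M+KM$ negative examples. In both cases, some rule at or before it has rate at most $Q/(Q+K+1)$.

There are at least $K/2$ later block rules. Each captures exactly its own block and has rate $Q/(Q+1)$. The penalty is therefore at least
$$\frac K2\cdot\frac{C_1QK}{(Q+1)(Q+K+1)}\ \ge\ \frac{C_1K^2}{12Q}\ \ge\ \frac{4R}{96R}\ \ge\ \frac1{16h^2}.\qquad∎$$

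**Proof of Theorem 6.2.** Suppose that the gap is less than $R/(48h^4)$ for some $h\ge2$ and some $(C,C_1)$ in the stated range. Evaluate the bound at the empty prefix of the instance in Lemma 11.1. Its value is at most $3h^2/R$ if $G$ has an $h$-clique, and greater than $3h^2/R$ otherwise. So it decides whether $G$ has an $h$-clique.

If no $\eta>0$ as in the theorem exists, then such a pair $(C,C_1)$ exists for every $h$. With $h$ and this pair fixed, the procedure runs in time $O(|G|^c)$, where $c$ does not depend on $h$. This contradicts the clique hypothesis.

Finally, suppose that the gap is $O(R^{1-\varepsilon})$ for some fixed $C_1$ and $\varepsilon>0$. Since $R\ge C^{-1/2}$, we can make the gap less than $R/(48h^4)$ by taking $1/C$ to be a sufficiently large polynomial in $h$. The procedure then runs in polynomial time even when $h$ is part of the input, so $\mathrm P=\mathrm{NP}$. ∎
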